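# The Price of the Domino Effect in Anonymizing Survey Rating Data

Claude

*Autonomous unpublished manuscript*

**Abstract** A rating table is $(k,\epsilon)$-anonymous if each record has $k-1$ others whose ratings differ from its own by at most $\epsilon$ on every issue. Sun, Wang, Li and Pei posed two problems of reaching this state with the least $\ell_1$ distortion, while records that were close stay close. The first prescribes the minimum degree of the proximity graph, and the second asks for a partition into cliques. They identified a domino effect as a main obstacle and asked for approximation algorithms.

For tables of integer ratings without missing entries, we determine how far the tolerance $\epsilon$ must be relaxed before these problems can be approximated. The threshold is exactly $(k-1)\epsilon$ for the first problem when $k\ge 11$, and exactly $(2k-2)\epsilon$ for the second when $k\ge2$. At the threshold, a polynomial-time algorithm comes within a factor $16(k-1)$ of the optimum at tolerance $\epsilon$. Below it, a factor $n^{1-\gamma}$ on $n$ records is NP-hard for every $\gamma>0$, on rating scales of length at least $16k^2\epsilon+1$. When $k$ is part of the input, a factor $k^{1-\gamma}$ is NP-hard at every tolerance $\tau$, on scales of length at least $8\tau+1$. If close records are allowed to separate, tolerance $256\epsilon$ and an absolute constant factor suffice. On long scales, the domino effect therefore costs a factor of about $k$ in both tolerance and distortion.

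**Keywords** $(k,\epsilon)$-anonymity · survey rating data · domino effect · bicriteria approximation

## 1 Introduction

Removing names from a table of ratings does not hide the people who gave them. Narayanan and Shmatikov [15] re-identified Netflix subscribers from a few approximately known ratings. The classical defence, $k$-anonymity [16,21], makes each record identical to $k-1$ others, but it loses much information when there are many attributes [1].

Sun, Wang, Li and Pei [19] proposed to ask only for approximate agreement. They join two records by an edge when all their non-sensitive ratings agree up to $\epsilon$. They then modify ratings so that edges are added and none is lost, until every record has $k-1$ neighbours. They studied the complexity of this problem, gave a heuristic for a variant based on cliques, and left approximation guarantees open.

### 1.1 Motivation

Since edges must be kept, a modified record may pull its neighbours along, and they may pull theirs. This is the *domino effect* of [19]. Table 1 shows it with one issue, $k=4$ and $\epsilon=1$.

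| rating | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|
| number of records | $M$ | 1 | 1 | 1 | 1 | 1 | $M$ |

**Table 1** A table with $M\ge4$ records at each end of the scale.

If edges may be lost, we change the ratings 3 and 4 to 2, and the rating 5 to 6. The distortion is 4. Now require that edges be kept, and suppose that one record at each end stays in place. Then the five middle records cannot move, and the record with rating 4 cannot obtain a third neighbour. So all $M$ records at one end must change. At tolerance 2, however, the table is anonymous as it stands. This raises the first question:

*How much must the tolerance be relaxed before a table can be anonymized efficiently and with nearly the least distortion?*

The domino effect is presented in [19] as the reason why rating data is harder to anonymize than relational data. This raises the second question:

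*How much of the difficulty is due to keeping the edges?*

### 1.2 Contributions

We compare an output at a relaxed tolerance $\tau$ with the optimum at tolerance $\epsilon$. Problem 1 is the degree problem of [19] and Problem 2 is its clique problem. Put
$$\tau_1=(k-1)\epsilon,\qquad \tau_2=(2k-2)\epsilon .$$

Firstly, we show that Problem $i$ is NP-hard to approximate within $n^{1-\gamma}$ at every tolerance below $\tau_i$. This holds for fixed $k$ and $\epsilon$, on scales of length at least $16k^2\epsilon+1$ (Theorem 1). When $k$ is part of the input, no tolerance $\tau$ permits a ratio $k^{1-\gamma}$ on scales of length at least $8\tau+1$, unless P = NP (Theorem 2).

Secondly, we give an algorithm with ratio $16(k-1)$ at tolerance exactly $\tau_i$. It needs $k\ge11$ for Problem 1 and $k\ge2$ for Problem 2 (Theorem 3). Its tolerance is thus optimal, and so is the exponent of $k$ in its ratio. The clique formulation was introduced to contain the domino effect, but it doubles the threshold.

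Thirdly, we show that both losses come from keeping the edges. Without that requirement, tolerance $256\epsilon$ and an absolute constant ratio are achievable for all $k$, in any dimension (Theorem 4).

The results concern distortion and computation, and we report no experiments. A tolerance that spans the whole scale gives no protection. The algorithms are therefore informative for long scales, such as numerical answers, and say little about five-star data.

Section 2 reviews earlier work and Section 3 defines the problems. Section 4 proves the lower bounds. Sections 5 and 6 give the algorithms with and without edge preservation. Section 7 concludes.

## 2 Related Work

The model, both problems and the distortion measure come from [19]. Later work gave greedy methods for the model [18]. We know of no published approximation guarantee for either problem.

For $k$-anonymity by suppression, Aggarwal et al. [2] obtained an $O(k)$ ratio by building a forest of large trees and splitting it. We use the same kind of splitting in Lemma 1(c). Greedy selection of disjoint groups is the standard tool for clustering with a minimum cluster size [3], and Epasto et al. [6] used it for total distance. For metric costs, lower-bounded facility location has a constant-factor approximation [20,4]. These results do not apply directly. Our cost is an $\ell_1$ distance to an $\ell_\infty$ box and violates the triangle inequality, and our records are tied together by edges.

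Section 6 follows Svitkina's plan [20] of first forming almost large enough groups and then repairing their sizes. It also uses the filtering method of [14,17], and the idea of shifting clients along a chain of centres from [13].

Fomin et al. [7] studied bicriteria clustering in which a point pays only for its distance beyond a given radius. They use one norm and bound the number of clusters rather than their sizes. Demaine et al. [5] and Hanaka et al. [11] studied moving objects so that their proximity graph acquires a given property. In those movement problems the existing edges need not be kept.

## 3 $(k,\epsilon)$-anonymity with a relaxed tolerance

A table $T=(x_1,\dots,x_n)$ consists of records in $\{1,\dots,r\}^d$. We list only the non-sensitive issues, since the others are not modified. If a table has missing ratings whose pattern is to be left unchanged, our algorithms can be applied separately to each group of at least $k$ records with the same pattern. Throughout, $n\ge k\ge2$, and $\tau\ge\epsilon\ge1$ are integers.

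A modified table $Y=(y_1,\dots,y_n)$ also has records in $\{1,\dots,r\}^d$. Its *distortion* is $\sum_i\|x_i-y_i\|_1$. The graph $G_\tau(Y)$ joins distinct records $i,j$ when $\|y_i-y_j\|_\infty\le\tau$. We write $G=G_\epsilon(T)$.

**Definition 1** The table $Y$ is *$(k,\tau)$-anonymous* if $G_\tau(Y)$ has minimum degree at least $k-1$. It is *$(k,\tau)$-decomposable* if its records can be partitioned into cliques of $G_\tau(Y)$, each of size at least $k$. It *keeps the edges at tolerance $\tau$* if $G\subseteq G_\tau(Y)$.

**Problem 1** Find a $(k,\tau)$-anonymous table of least distortion that keeps the edges at tolerance $\tau$.

**Problem 2** Find a $(k,\tau)$-decomposable table of least distortion that keeps the edges at tolerance $\tau$.

For $\tau=\epsilon$ these are the problems of [19]. Let $\mathrm{OPT}_i(\tau)$ be the optimum of Problem $i$. Let $\mathrm{FREE}_i$ be its optimum at tolerance $\epsilon$ when the edges need not be kept. Then $\mathrm{FREE}_1\le\mathrm{FREE}_2$ and $\mathrm{FREE}_i\le\mathrm{OPT}_i(\epsilon)$.

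**Definition 2** A *$(\tau,\beta)$-approximation* for Problem $i$ is a polynomial-time algorithm whose output is feasible at tolerance $\tau$ and has distortion at most $\beta\cdot\mathrm{OPT}_i(\epsilon)$.

For an integer $t\ge0$, define
$$\delta_t(x,z)=\sum_{j=1}^d\max\{|x_j-z_j|-t,\,0\}.$$
This is the $\ell_1$ distance from $x$ to the box of radius $t$ around $z$. For integer vectors it is attained at an integer point. It is symmetric in $x,z$ and nonincreasing in $t$. Checking each coordinate gives
$$\delta_{s+t}(x,z)\le\delta_s(x,y)+\delta_t(y,z).\tag{1}$$
In particular, if $Y^*$ is any modified table and $\mu_i=\|x_i-y_i^*\|_1$, then
$$\|y_i^*-y_j^*\|_\infty\le t\quad\Longrightarrow\quad\delta_t(x_i,x_j)\le\mu_i+\mu_j.\tag{2}$$

## 4 Hardness of anonymization

In both constructions the lowest rating is written as 0. Adding 1 to every entry gives a table on the usual scale. The symbol $e_j$ denotes a unit vector.

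### 4.1 The tolerance

**Theorem 1** Fix $k$, $\epsilon$, $i\in\{1,2\}$, a tolerance $\epsilon\le\tau<\tau_i$, and a scale length $r\ge16k^2\epsilon+1$.

(a) Unless P = NP, Problem $i$ has no $(\tau,n^{1-\gamma})$-approximation for any $\gamma>0$.

(b) There are arbitrarily large tables with $\mathrm{FREE}_2=O(1)$ and $\mathrm{OPT}_i(\tau)=\Omega(n)$. The constants depend on $k$ and $\epsilon$.

*Proof* We reduce from 3-colourability [8]. Let $H$ be a graph without isolated vertices, and put $h=8k^2$.

*The graph.* Replace every edge of $H$ by a path with $2h$ edges, and call the result the *skeleton*. At each skeleton vertex $p$ attach a *broom*. It consists of a path with $k-2$ edges from $p$ to a junction, and $k$ legs of $k-1$ edges each starting at the junction. For $k=2$ the junction is $p$.

Including $p$, a broom has $k^2-1$ vertices, and we call $p$ their *base*. The far ends of the legs are its *tips*. Two tips of a broom are at distance $2k-2$, and each is at distance $2k-3$ from the base. Let $\Gamma$ be the whole graph and $N$ its number of vertices.

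*Positions.* Give each vertex $q$ of $\Gamma$ its truncated Fréchet vector
$$\pi(q)=\big(\epsilon\min\{\mathrm{dist}(q,w),\,2k-2\}\big)_{w\in V(\Gamma)}.$$
The triangle inequality and the coordinate $w=q$ show that
$$\|\pi(q)-\pi(q')\|_\infty=\epsilon\min\{\mathrm{dist}(q,q'),\,2k-2\}.\tag{3}$$

*Labels.* A label has one coordinate for each pair $(u,a)\in V(H)\times\{1,2,3\}$. Each skeleton vertex $p$ has a list $\Lambda(p)$ of labels.

- If $p=u\in V(H)$, the list consists of the three vectors $2h\epsilon\, e_{u,a}$.
- If $p$ lies on the path for $uv$, at $t$ steps from $u$ with $0<t<2h$, the list consists of the six vectors $(2h-t)\epsilon\, e_{u,a}+t\epsilon\, e_{v,b}$ with $a\ne b$.

*The table.* Let $M\ge k$. A record *at* $q$ consists of $M$ blocks equal to $\pi(q)$, followed by a label. At each vertex $q$, with base $p$, we place one *light* record with label 0. For each label in $\Lambda(p)$ we also place at $q$ a family of $M$ identical *anchors* with that label.

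We have $n\le7MN$, and all entries lie in $[0,16k^2\epsilon]$. By (3), the light records induce $\Gamma$ in $G$. No light record is adjacent to an anchor, because every listed label has an entry of at least $h\epsilon$.

*If $H$ is 3-colourable, then $\mathrm{OPT}_i(\epsilon)\le2h\epsilon N$.* A proper colouring selects a label from every list. Give each light record the label selected at its base, at cost $2h\epsilon$ per record. Labels selected at adjacent skeleton vertices differ by at most $\epsilon$ in each coordinate, so all edges are kept. Every record is now identical to the members of an anchor family, so the table is $(k,\epsilon)$-decomposable.

Selecting arbitrary labels shows in the same way that $\mathrm{FREE}_2\le2h\epsilon N$ for every $H$.

*If $\mathrm{OPT}_i(\tau)<M$, then $H$ is 3-colourable.* Let $Y$ be feasible at tolerance $\tau$, with distortion below $M$. Fewer than $M$ entries have changed, which has two consequences.

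- Some position block is unchanged in all records. So neighbours in $G_\tau(Y)$ are at vertices $q,q'$ with $\|\pi(q)-\pi(q')\|_\infty\le\tau$.
- Every anchor family contains an unchanged record. The family is a clique of $G$, so every anchor's new label is within $\tau$ of its old label in $\ell_\infty$.

We claim that every broom has a tip whose light record is adjacent in $G_\tau(Y)$ to an anchor of that broom.

*Case 1 ($i=1$).* Since $\tau<(k-1)\epsilon$, all neighbours of a tip's light record are at distance at most $k-2$ in $\Gamma$. They therefore lie on its own leg, which carries only $k-2$ other light records. So one of its $k-1$ neighbours is an anchor.

*Case 2 ($i=2$).* Since $\tau<(2k-2)\epsilon$, the light records of the $k$ tips lie in $k$ different cliques of the partition. These cliques contain at least $k^2$ records. Each of them is at distance at most $2k-3$ from a tip, and hence in the broom. The broom has only $k^2-1$ light records, so one of the cliques contains an anchor.

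This proves the claim. For each skeleton vertex $p$, choose such a tip and anchor, and let $\ell(p)\in\Lambda(p)$ be the anchor's old label. The tip's new label is within $2\tau$ of $\ell(p)$.

If $p,p'$ are adjacent in the skeleton, their chosen tips are joined by a path of $4k-5$ edges, all of which are kept. Hence
$$\|\ell(p)-\ell(p')\|_\infty\le(4k-5)\tau+4\tau<h\epsilon.\tag{4}$$

Colour $u\in V(H)$ with the $a$ for which $\ell(u)=2h\epsilon\, e_{u,a}$. Walk from $u$ to the midpoint of the path for an edge $uv$. At each step exactly one of the coordinates $(u,1),(u,2),(u,3)$ of $\ell$ is nonzero, and its value is at least $h\epsilon$. By (4), it is always the same coordinate. The same holds when we walk from $v$. The label at the midpoint therefore carries the colours of both $u$ and $v$. These differ by the definition of its list, so the colouring is proper.

For (a), assume $\gamma<1$ and take $M=k+\lceil(14h\epsilon N^2)^{1/\gamma}\rceil$. The table has polynomial size, and $n^{1-\gamma}\cdot2h\epsilon N<M$. An approximation would return distortion below $M$ exactly when $H$ is 3-colourable.

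For (b), take $H=K_4$ and let $M$ grow. ∎

### 4.2 The ratio

**Theorem 2** Let $\tau\ge\epsilon$ and $r\ge8\tau+1$.

(a) Let $k$ be part of the input, and let $\tau$ and $r$ be functions of $k$ computable in time polynomial in $k$. Unless P = NP, neither problem has a $(\tau,k^{1-\gamma})$-approximation for any $\gamma>0$.

(b) For every $k$ there is a table with $\mathrm{OPT}_1(\tau)\ge\frac{k-1}{16}\,\mathrm{FREE}_2>0$.

*Proof* Let $w_1,\dots,w_s$ be positive integers with sum $mB$, and let $k>B$. Create $m$ *bins* of $k-B$ records each, and $s$ *items* of $w_1,\dots,w_s$ records. All records of the $j$th of these $m+s$ groups equal $8\tau e_j$. The groups are the components of $G$.

Suppose the numbers can be split into $m$ sets of sum $B$. Move each item onto the bin of its set. This keeps the edges and produces classes of $k$ identical records, with distortion $16\tau mB$.

Conversely, let $Y$ be feasible for Problem 1 at tolerance $\tau$, with distortion below $2\tau(k-B)$. Each bin contains a record that moved by less than $2\tau$. Choose one and call it a *pivot*. Distinct pivots are more than $4\tau$ apart in $\ell_\infty$.

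Every group has diameter at most $\tau$ in $Y$. So no group comes within $\tau$ of two pivots, and a bin comes within $\tau$ only of its own. Each pivot needs $B$ neighbours outside its bin. Hence the items that come within $\tau$ of it have total size at least $B$. These $m$ sets of items are disjoint, so they split the numbers into sets of sum $B$.

For (a), start from 3-Partition, which is strongly NP-hard [8]. Take $k=(16mB)^c$ for an integer $c>\max\{1,1/\gamma\}$. A yes-instance has $\mathrm{OPT}_i(\epsilon)\le16\tau mB$. In a no-instance, every table feasible for either problem has distortion at least $2\tau(k-B)\ge\tau k$. The ratio of these bounds exceeds $k^{1-\gamma}$.

For (b), take $m=2$, $B=1$ and one item of size 2. No split exists, so $\mathrm{OPT}_1(\tau)\ge2\tau(k-1)$. Sending one record of the item to each bin gives $\mathrm{FREE}_2\le32\tau$. The table itself is not anonymous, so $\mathrm{FREE}_2>0$. ∎

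## 5 Anonymization that keeps the edges

### 5.1 Preliminaries

When we count the vertices within a given number of hops of a vertex, we include that vertex.

**Lemma 1** Consider a connected graph with $q$ vertices.

(a) Every vertex has at least $\min\{q,t+1\}$ vertices within $t$ hops.

(b) Some vertex, called a *centre*, has at least $\min\{q,2t+1\}$ vertices within $t$ hops, for every $t\ge0$. In particular, every vertex is within $\lfloor q/2\rfloor$ hops of it.

(c) If $q\ge k$, the vertices can be partitioned into sets of size at least $k$, such that any two vertices of one set are within $2k-2$ hops in the graph.

*Proof* Part (a) follows from breadth-first search.

For (b), take a middle vertex of a longest path in a spanning tree, and let the path have $l$ edges. For $t\le\lfloor l/2\rfloor$, the path supplies $2t+1$ vertices. For $t\ge\lceil l/2\rceil$, all vertices are within $t$ hops, since otherwise the tree has a longer path.

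For (c), root a spanning tree. Repeatedly remove the remaining subtree of a deepest vertex $v$ for which this subtree has at least $k$ vertices. Each child of $v$ has fewer than $k$ remaining vertices in its subtree, so the removed set lies within $k-1$ hops of $v$. Any final remainder is connected, has fewer than $k$ vertices, and is adjacent to the top vertex $v$ of some removed set. It also lies within $k-1$ hops of $v$, and we add it to that set. ∎

### 5.2 Graphical modification

Put $g=2$ for Problem 1 and $g=1$ for Problem 2. A component of $G$ is *small* if it has fewer than $k$ records. Choose a centre in each small component.

Components are moved only by translation. To *bring* a record $z$ within $t$ of a point $c$, we translate its component from the original position by an $\ell_1$-shortest integer vector that achieves this. Every record of the component then moves by $\delta_t(x_z,c)$.

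Each component is *waiting*, *attached* or *fixed*. Initially the small components are waiting and the others are fixed. A fixed component never moves again.

We raise a *level* $\lambda=0,1,2,\dots$. At each level, as long as some waiting component $Q$ with centre $s$ falls under one of the following cases, we carry out the first case that applies to it.

*Case 1 (Attaching).* Some record $z$ of a fixed component has $\delta_\epsilon(x_s,x_z)\le\lambda$. Bring $s$ within $\epsilon$ of the current position of $z$, and add a *link* $sz$. The component $Q$ becomes attached.

*Case 2 (Joining an apex).* Some apex $a$, created earlier in Case 4, has $\delta_{g\epsilon}(x_s,x_a)\le\lambda$. Bring $s$ within $g\epsilon$ of $x_a$, and add a link $sa$. The component $Q$ becomes attached.

*Case 3 (Merging).* The waiting components whose centres $s'$ satisfy $\delta_{g\epsilon}(x_s,x_{s'})\le\lambda$ contain at least $k$ records in total. Bring each such $s'$ within $g\epsilon$ of $x_s$ and link it to $s$. These components, which include $Q$, become fixed and form a *merged group*.

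*Case 4 (Borrowing).* The set $Z=\{z:\delta_\epsilon(x_s,x_z)\le\lambda\}$ has at least $k$ records. Since Case 1 does not apply, no component meeting $Z$ is fixed.

- Borrow two of the components other than $Q$ that meet $Z$, or the only one if there is just one. Continue borrowing such components until they and $Q$ contain at least $k$ records.
- Discard any earlier link of a borrowed component.
- In each borrowed component, choose a record of $Z$ with the largest degree in $G$. Bring it within $\epsilon$ of $x_s$ and link it to $s$.

The component $Q$ does not move. It and the borrowed components become fixed and form a *star* with *apex* $s$.

A star borrows at most $2k-2$ records. No component is ever linked to an attached component as its target, so borrowing an attached component affects no other.

Once $\lambda$ is at least every $\delta_\epsilon(x_i,x_j)$, some case applies to every waiting component. So the process ends. Only level 0 and the $O(n^2)$ values of $\delta_\epsilon$ and $\delta_{g\epsilon}$ on pairs of records need to be visited, and the running time is polynomial.

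### 5.3 Data modification

We apply the final translations. We then replace every entry below 1 by 1, and every entry above $r$ by $r$. This last step increases neither the distortion nor any distance between records, so we ignore it in the analysis.

**Theorem 3 (Correctness and distortion)** Let $i=1$ and $k\ge11$, or let $i=2$ and $k\ge2$. The output is feasible for Problem $i$ at tolerance $\tau_i$. It keeps the edges even at tolerance $\epsilon$, and its distortion is at most $16(k-1)\,\mathrm{FREE}_i$.

*Proof* Translations keep all edges at their original lengths. We bound the distortion and then verify anonymity.

*Distortion.* Let $\lambda_Q$ be the level at which the small component $Q$ stops waiting. A component fixed at level $\lambda$ has moved by at most $\lambda$ per record. By (1), a component attached at level $\lambda$ has moved by at most $2\lambda$ per record. The distortion is therefore at most
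$$2\sum_Q|Q|\lambda_Q+(2k-2)\sum_{\text{stars}}(\text{level of the star}).$$
Let $W(\lambda)$ be the number of records still waiting at the end of level $\lambda$. Let $A(\lambda)$ be the number of stars created at levels above $\lambda$. The bound equals
$$2\sum_{\lambda\ge0}W(\lambda)+(2k-2)\sum_{\lambda\ge0}A(\lambda).\tag{5}$$

Let $Y^*$ attain $\mathrm{FREE}_i$, and put $\mu_j=\|x_j-y_j^*\|_1$. For $i=1$, let $N(s)$ be the closed neighbourhood of $s$ in $G_\epsilon(Y^*)$. For $i=2$, let it be the clique containing $s$ in a fixed decomposition. In both cases $|N(s)|\ge k$, and
$$N(s)\cap N(s')\ne\emptyset\quad\Longrightarrow\quad\|y^*_s-y^*_{s'}\|_\infty\le g\epsilon.\tag{6}$$

Fix $\lambda$. Call a record $j$ *costly* if $2\mu_j>\lambda$, and let $c(\lambda)$ be the number of costly records.

Let $Q$, with centre $s$, be waiting at the end of level $\lambda$. Then $N(s)$ contains a costly record. Otherwise (2) would give $\delta_\epsilon(x_s,x_z)\le\lambda$ for all $z\in N(s)$, and some case would still apply. Charge $Q$ to $s$ if $s$ is costly. If it is not, charge $Q$ to any costly record of $N(s)$.

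Consider the components that are charged to one record $z$ and whose centres are not costly. By (6) and (2), any two of their centres satisfy $\delta_{g\epsilon}(x_s,x_{s'})\le\lambda$. This has two consequences.

- They contain at most $k-1$ records in total, because Case 3 no longer applies.
- At most one of these centres later becomes an apex. Once one does, Case 2 applies to the others and precedes Case 4.

At most one further component is charged to $z$, namely the one whose centre is $z$. Every apex created above level $\lambda$ is the centre of a component waiting at the end of level $\lambda$. Hence
$$W(\lambda)\le2(k-1)c(\lambda),\qquad A(\lambda)\le2c(\lambda).$$
Since $\sum_{\lambda\ge0}c(\lambda)=2\sum_j\mu_j=2\,\mathrm{FREE}_i$, the bound (5) is at most $16(k-1)\,\mathrm{FREE}_i$.

*Anonymity for Problem 2.* Here $g=1$, so all edges and links have length at most $\epsilon$. Every component of the graph formed by the edges and links has at least $k$ records. Lemma 1(c) gives a $(k,\tau_2)$-decomposition.

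*Anonymity for Problem 1.* Measure $\ell_\infty$ distances in units of $\epsilon$. For each record $u$ we must find $k$ records, including $u$, within distance $k-1$.

Edges of $G$ and links from Cases 1 and 4 have length at most 1, and we call them *short*. By Lemma 1(a), we are done if $u$ belongs to a set of at least $k$ records connected by short edges and links. This covers the components that are not small, the stars, and everything attached to these by Case 1. Two situations remain.

**(i) The record $u$ lies in a component $Q$, of size $q$, that joined an apex $a$ in Case 2.** All of $Q$ is within $k-2$ of $u$, and $a$ is within $\lfloor q/2\rfloor+2$. We need $k-q$ records from the star of $a$.

If $q\ge3$, Lemma 1(a) gives them within $k-q-1$ hops of $a$. Their distance from $u$ is at most $k+1-\lceil q/2\rceil\le k-1$.

Let $q\le2$. We first check that the star has at least four records within two hops of $a$. This holds if $a$ has degree at least 2 in the star, since the star is connected and has at least $k$ records. Otherwise $a$ is a component by itself, and only one other component meets $Z$. That component has $k-1$ records, all of them in $Z$. So $a$ was linked to a record of degree at least 2 in $G$, and the assertion holds again.

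It follows that at least $\min\{k,t+2\}$ records of the star are within $t$ hops of $a$, for every $t\ge2$. Taking $t=k-q-2$ gives $k-q$ records whose distance from $u$ is at most $k-\lceil q/2\rceil\le k-1$.

**(ii) The record $u$ lies in a component $R$ of a merged group, or in a component $Q$ attached to $R$ by Case 1.** In the first situation put $Q=\emptyset$. The set $Q\cup R$ is connected by short edges and links. We may therefore assume that $j=k-|Q|-|R|$ is positive, and then all of $Q\cup R$ is within $k-2$ of $u$.

The other components of the group contain at least $j$ records. By Lemma 1(b), at least $j$ of these are within $\lfloor j/2\rfloor$ hops of their own centres. Indeed, either one component has size at least $j$ and supplies them, or all the components are smaller and lie entirely within that radius.

Any two centres in the group are within distance 4. So these $j$ records are at distance at most
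$$\lfloor|Q|/2\rfloor+1+\lfloor|R|/2\rfloor+4+\lfloor j/2\rfloor\le\lfloor k/2\rfloor+5$$
from $u$. This is at most $k-1$ for $k\ge11$. ∎

Theorems 1(b), 2(b) and 3 also determine the cost of keeping the edges, with no complexity assumption.

**Corollary 1** Take $i$ and $k$ as in Theorem 3. Over all scales and all tables with $\mathrm{FREE}_i>0$, the supremum of $\mathrm{OPT}_i(\tau)/\mathrm{FREE}_i$ is infinite for $\epsilon\le\tau<\tau_i$. For every $\tau\ge\tau_i$ it lies between $(k-1)/16$ and $16(k-1)$.

## 6 Anonymization without keeping the edges

**Theorem 4** There are an absolute constant $C$ and a polynomial-time algorithm that, given $T$, $k$ and $\epsilon$, returns a $(k,256\epsilon)$-decomposable table of distortion at most $C\cdot\mathrm{FREE}_1$. The table need not keep the edges.

The output meets the clique requirement, while its cost is compared with the optimum under the weaker degree requirement. We have not tried to make the constants small.

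We use one known result, on *lower-bounded facility location*. The input consists of clients and facilities in a metric space, where points may coincide, and an integer $k$. Every client must be assigned to a facility, and every facility used must receive at least $k$ clients. The total assignment distance can be minimized up to an absolute constant factor in polynomial time [20,4].

### 6.1 A reference partition

Put $F=\mathrm{FREE}_1$ and $\omega=4\epsilon$. Let $Y^*$ attain $F$, and define $\mu_i$ as before.

Choose a maximal set of vertices of $G_\epsilon(Y^*)$ that are pairwise at least three hops apart. Their closed neighbourhoods are disjoint, and each has size at least $k$. Add every other vertex to the neighbourhood of a chosen vertex two hops away. This partitions the records into *classes* of size at least $k$. By (2),
$$\delta_\omega(x_i,x_j)\le\mu_i+\mu_j\quad\text{for $i,j$ in one class.}\tag{7}$$
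The classes are used only in the analysis.

### 6.2 Groups of almost the required size

Put $k'=\lceil11k/12\rceil$.

**Lemma 2** In polynomial time the records can be partitioned into *sites* $u$, with sizes $k'\le n_u<2k'$ and positions $p_u$ taken from the records of $T$, such that the following holds. If $u(i)$ is the site of record $i$ and $\sigma_i=\delta_{6\omega}(x_i,p_{u(i)})$, then $\sum_i\sigma_i=O(F)$.

*Proof* While at least $k'$ records are unused, choose a set $S$ of $k'$ unused records and a head $a\in S$ so as to minimize $\rho=\max_{i\in S}\delta_\omega(x_i,x_a)$. Call $S$ a *seed* of radius $\rho$, and mark its records as used. The best seed for a given head consists of its nearest unused records, so this takes polynomial time.

Let $\bar\mu$ be the average of $\mu_i$ over a class $K$. By Markov's inequality, at least $k'$ members of $K$ have $\mu_i\le12\bar\mu$. Consider the first seed that contains one of these members. When it was chosen they were all unused, so by (7) its radius is at most $24\bar\mu$. By (1), its head $a$ satisfies
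$$\delta_{2\omega}(x_i,x_a)\le\mu_i+36\bar\mu\quad\text{for all }i\in K.$$

Regard a seed with head $a$ and radius $\rho$ as a facility with opening cost $o_a=k\rho$ and connection costs $\delta_{2\omega}(x_i,x_a)$. Opening the above seed for each class gives a solution of total cost at most $24F+37F=61F$. So the following linear program has value at most $61F$:
$$\min\ \sum_a o_az_a+\sum_{i,a}\delta_{2\omega}(x_i,x_a)\,\xi_{ia}\quad\text{subject to}\quad\sum_a\xi_{ia}=1,\quad0\le\xi_{ia}\le z_a.$$

Take an optimal solution. Let $c_i$ be the connection cost of record $i$, and put $B_i=\{a:\delta_{2\omega}(x_i,x_a)\le2c_i\}$. Then $\sum_{a\in B_i}z_a\ge1/2$.

Scan the records in nondecreasing order of $c_i$. Select $i$ if $B_i$ is disjoint from the sets of the records already selected, and in that case open the cheapest seed in $B_i$. The total opening cost is at most $2\sum_ao_az_a$. Every $B_i$ meets $B_j$ for some selected $j$ with $c_j\le c_i$. By (1), record $i$ is within $\delta_{6\omega}$-cost $6c_i$ of the head opened for $j$.

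Assign the members of each opened seed to its own head, at a cost no greater than its opening cost. Assign every other record as just described. The total cost is $O(F)$, and every opened head receives at least $k'$ records. Split its records into sites with sizes in $[k',2k')$, all positioned at that head. ∎

### 6.3 Groups of the required size

*Proof of Theorem 4* If there is only one site, it contains all $n\ge k$ records and we go directly to the output step. Otherwise put
$$L(u,v)=\delta_{13\omega}(p_u,p_v),\qquad \ell_u=\min_{v\ne u}L(u,v).$$

*A flow.* Consider the shortest-path metric on the sites with edge lengths $L$. Place a facility at every site, and place each record as a client at its own site. By (1) and (7), two records $i,j$ of one class satisfy
$$L(u(i),u(j))\le(\sigma_i+\mu_i)+(\sigma_j+\mu_j).$$
Sending each class to the site of its member with the least $\sigma_i+\mu_i$ therefore costs $O(F)$. So the algorithm of [20] finds an assignment of cost $O(F)$.

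Route its clients along shortest paths. This gives an integer flow $f$ of cost
$$\Phi=\sum_{u,v}f(u,v)L(u,v)=O(F),$$
in which $n_u+\mathrm{in}(u)-\mathrm{out}(u)$ is zero or at least $k$ at every site.

We cannot move records along these paths, because by (1) the tolerance would grow with every step. We replace the flow by moves of at most two steps.

*Trimming.* Call a site *busy* if $\mathrm{out}(u)>k/12$, and *quiet* otherwise. For a quiet site, $n_u-\mathrm{out}(u)>0$. Hence its inflow is at least
$$\mathrm{need}(u)=\max\{0,\ k-n_u+\mathrm{out}(u)\}.$$
Also $\mathrm{need}(u)\le b$, where $b=\lfloor k/6\rfloor$. Retain exactly $\mathrm{need}(u)$ units of the flow entering each quiet site, and discard all other flow. The quantity $\mathrm{out}(u)$ continues to refer to $f$.

*Suppliers.* A retained unit leaving a quiet site will be supplied by a record of that site. If $b=0$, no units are retained. Otherwise, for each busy site $c$, sort the retained units leaving $c$ by nondecreasing length. Cut them into consecutive *blocks* of $b$ units, with possibly one incomplete block at the end.

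Any $t$ full blocks, over all busy sites, enter at least $t$ different quiet sites, because each quiet site receives at most $b$ units. By Hall's theorem [10], we can give the full blocks distinct *representatives*. The representative of a block is a quiet site entered by one of its units.

The site $c$ supplies its first block and its incomplete block. Each other block is supplied by the representative $u$ of the preceding block. If a unit of that block goes to $v$, then $L(c,u)\le L(c,v)$, and so
$$\delta_{26\omega}(p_u,p_v)\le2L(c,v).$$

Call a site *closed* if it is busy or if it supplies a block as a representative. Call it *open* otherwise. For every retained unit that enters an open site, reassign one original record of its supplier to that site. These moves have total $\delta_{26\omega}$-cost at most $2\Phi$.

An open site receives $\mathrm{need}(u)$ records and gives away at most $\mathrm{out}(u)$. So it now has at least $k$ records.

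A busy site gives away at most $2b$ records, and a closed representative at most $b+k/12$. So every closed site still has at least $11k/12-k/3>k/2$ of its original records, and it has received none.

*Closed sites.* We first show that
$$k\sum_{u\text{ closed}}\ell_u=O(\Phi).\tag{8}$$
For a busy site $u$, the flow leaving it costs at least $k\ell_u/12$. For a closed representative $u$, the full block that it supplies costs at least $b\ell_u$, and $b\ge k/11$ whenever $b\ge1$. Different representatives supply different blocks. This proves (8).

For each site $u$, choose another site $\nu(u)$ with $L(u,\nu(u))=\ell_u$. Take a maximal family of disjoint pairs $\{u,\nu(u)\}$ in which both sites are closed. For each pair, unite the remaining records of both sites into one group at $p_{\nu(u)}$. This group has at least $k$ records.

If a closed site $u$ is unpaired, then $\nu(u)$ is open or paired. Add the remaining records of $u$ to the group of $\nu(u)$. That group is positioned at $p_{\nu(u)}$ or at $p_{\nu(\nu(u))}$. Since $\ell_{\nu(u)}\le\ell_u$, each record pays at most $2\ell_u$ in $\delta_{26\omega}$-cost. As $n_u<2k$, equation (8) bounds the total for all closed sites by $O(\Phi)$.

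*Output.* The records now form groups of size at least $k$. Each record has been reassigned at most once from its site. Let $p(i)$ be the position of the group of record $i$. By (1) and Lemma 2,
$$\sum_i\delta_{32\omega}(x_i,p(i))=O(F).$$
Move each record to the nearest point of the box of radius $32\omega$ around $p(i)$. The new ratings remain on the scale. The distortion is $O(F)$, and every group has diameter at most $64\omega=256\epsilon$. ∎

## 7 Conclusion and future work

On sufficiently long scales, keeping the edges makes $(k,\epsilon)$-anonymization inapproximable until the tolerance reaches $(k-1)\epsilon$ for the degree problem, or $(2k-2)\epsilon$ for the clique problem. At these tolerances a ratio linear in $k$ is achievable, for $k\ge11$ and $k\ge2$ respectively. Its exponent cannot be lowered when $k$ is part of the input, unless P = NP. If edges may be lost, constant factors in both tolerance and distortion suffice.

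Several questions remain. Firstly, we have not determined the threshold of Problem 1 for $k\le10$. Secondly, Theorem 2(a) leaves room for a better ratio in time $n^{f(k)}$. Thirdly, the constant 256 is presumably far from the truth, and a small constant would make Theorem 4 relevant to short scales. Finally, it would be useful to combine these guarantees with a diversity requirement on the sensitive ratings [12], or with the deletion of records suggested in [19], for which facility location with outliers [9] is a natural starting point.
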